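# Collapse of the Nelder–Mead Simplex in Every Dimension for Tame Strictly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagarias, Reeds, Wright and Wright proved that, on a strictly convex function of two variables with bounded level sets, the standard Nelder–Mead simplices have diameters tending to zero. We prove this in every dimension for strictly convex functions with bounded level sets that are *tame*, meaning definable in an o-minimal structure on each ball. All real-analytic and all semialgebraic functions are tame. The result holds for every nondegenerate initial simplex and all admissible coefficients. Tameness is needed only when the reflection coefficient is 1 and the dimension is at least 3, and there it cannot be replaced by smoothness. If strict convexity is weakened to convexity, the vertex function values still have a common limit. The main tool needs no convexity: on any tame function, the simplex volumes in a bounded run of the standard algorithm tend to zero in density. We do not assert convergence to a minimizer or to a single point.

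## 1. Introduction

The Nelder–Mead algorithm [11] searches for a minimizer of $f:\mathbb R^n\to\mathbb R$ by moving a simplex according to comparisons of function values. Implementations usually stop when the simplex is small, or when the values at its vertices are close together. It is therefore a basic question whether these tests must ever be passed. See [14] for the history of the method and its theory.

Lagarias, Reeds, Wright and Wright [8] answered the question in low dimensions for strictly convex functions with bounded level sets. For $n=1$ they proved convergence to the minimizer, provided that an expansion does not shorten the simplex. For $n=2$ and the standard coefficients, they proved that the vertex values have a common limit and that the diameters tend to zero. McKinnon [10] showed that the triangles may nevertheless converge to a nonminimizing point. Lagarias, Poonen and Wright [7] obtained convergence to the minimizer for $n=2$ when expansions are disabled and $f$ is $C^2$ with positive definite Hessian.

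Less is known for $n\ge3$. The closest result to ours is that of Gao and Han [6], who proved a descent estimate for expansions and contractions on uniformly convex functions in any dimension. Their estimate controls the simplices at which those steps are taken, but does not show that such steps keep occurring. Galántai [5] used infinite matrix products to prove convergence of the simplices in dimensions up to 8, under hypotheses on the sequence of moves.

The obstacle is the reflection step. For $n\le2$, consecutive standard reflections keep the vertices on a lattice, so only finitely many fit in a bounded set. For $n\ge3$ there is no such lattice, and a reflection may decrease $f$ by an arbitrarily small amount.

Our results, for an arbitrary nondegenerate initial simplex in any dimension, are as follows.

1. If $f$ is tame and strictly convex with bounded level sets, the diameters tend to zero for all admissible coefficients (Theorem 5.2). Continuity and strict quasiconvexity suffice in place of strict convexity.
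2. If $f$ is tame and convex with bounded level sets, all vertex values have the same limit (Theorem 5.1).
3. If $f$ is tame, the reflection coefficient is at most 1, and the vertices stay bounded, then for each $v>0$ the iterations with volume at least $v$ have density zero (Theorem 4.1). Here $f$ need not be convex or continuous.

Results 1 and 2 hold without tameness if $n\le2$ or if the reflection coefficient differs from 1. They therefore contain Theorems 5.1 and 5.2 of [8]. Section 5.3 shows that some hypothesis is necessary in the remaining case, and that the exceptional functions are nongeneric. McKinnon's examples include piecewise polynomials, which are tame, so Result 1 cannot be strengthened to convergence to a minimizer.

Analyticity and tameness usually enter optimization through a Łojasiewicz inequality combined with sufficient decrease, as in [1]. Reflections give no sufficient decrease, so we argue differently. A run that fails to collapse yields a recurrent sequence of simplices. By a theorem of Marker and Steinhorn [9], the limiting order in which $f$ ranks these simplices is definable. We show that a recurrent sequence cannot descend in a definable order.

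Section 2 fixes notation, and Section 3 collects elementary properties of the moves. Section 4 treats general tame functions, and Section 5 treats convex ones. Section 6 lists remaining questions.

## 2. The Nelder–Mead Algorithm

We use the formulation in [8]. The coefficients are *admissible* if
$$\rho>0,\qquad \chi>\max(1,\rho),\qquad 0<\gamma<1,\qquad 0<\sigma<1, \tag{2.1}$$
and this is assumed throughout. The standard values are $\rho=1$, $\chi=2$ and $\gamma=\sigma=\frac12$.

### 2.1. Statement of the algorithm

Order the vertices of the current simplex $\Delta_k$ so that the values $f_i=f(x_i)$ satisfy $f_1\le\dots\le f_{n+1}$. Ties may be broken in any way. Put
$$\bar x=\frac1n\sum_{i=1}^n x_i,\qquad u=\bar x-x_{n+1},\qquad z(\tau)=\bar x+\tau u,\qquad f_r=f(z(\rho)).$$
To *accept* a point is to put it in place of $x_{n+1}$.

1. If $f_1\le f_r<f_n$, accept $z(\rho)$ (a *reflection*).
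2. If $f_r<f_1$, accept $z(\rho\chi)$ if its value is less than $f_r$ (an *expansion*). Otherwise accept $z(\rho)$, which also counts as a reflection.
3. If $f_n\le f_r<f_{n+1}$, accept $z(\rho\gamma)$ if its value is at most $f_r$ (an *outside contraction*).
4. If $f_r\ge f_{n+1}$, accept $z(-\gamma)$ if its value is less than $f_{n+1}$ (an *inside contraction*).
5. If no point was accepted, replace each $x_i$ by $x_1+\sigma(x_i-x_1)$ (a *shrink*).

A *run* is the sequence $\Delta_0,\Delta_1,\dots$ generated from a nondegenerate $\Delta_0$. It is *bounded* if its vertices form a bounded set. It is *terminally reflecting* if all but finitely many of its iterations are reflections.

Let $F_k$ be the sum of the vertex values of $\Delta_k$. If iteration $k$ accepts $z(\tau_k)$, then
$$F_k-F_{k+1}=f_{n+1}-f(z(\tau_k))>0, \tag{2.2}$$
and none of the ordered values $f_i$ increases. The best value $f_1$ never increases, even at a shrink, and it strictly decreases at an expansion.

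### 2.2. Matrix notation

Let $X_k$ be the square matrix whose columns are the ordered vertices of $\Delta_k$, each with a final entry 1 appended. Then $\operatorname{vol}(\Delta_k)=|\det X_k|/n!$. As in [8, Section 2.2 and Lemma 3.1],
$$X_{k+1}=X_kT_k,\qquad |\det T_k|=\begin{cases}|\tau_k|&\text{if a point is accepted,}\\ \sigma^n&\text{at a shrink.}\end{cases} \tag{2.3}$$
The matrices $T_k$ belong to a finite set $\mathcal T$ that depends only on $n$ and the coefficients. We regard each element of $\mathcal T$ as labeled with its kind of move.

## 3. Properties of the Nelder–Mead Moves

### 3.1. General results

We measure size by the second moment $S=\sum_{i=1}^{n+1}\|x_i-c\|^2$, where $c$ is the mean of all the vertices. It satisfies
$$\tfrac12\operatorname{diam}(\Delta)^2\le S\le(n+1)\operatorname{diam}(\Delta)^2. \tag{3.1}$$
For $n=2$, $3S$ is the sum of the squared sides, the measure used in [8, Lemma 5.1].

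**Lemma 3.1. (Second moment.)** *If iteration $k$ accepts $z(\tau)$, then*
$$S_{k+1}-S_k=\frac n{n+1}(\tau^2-1)\|u\|^2\qquad\text{and}\qquad S_{k+1}\le\max(1,\tau^2)\,S_k .$$

*Proof.* Let $S'=\sum_{i\le n}\|x_i-\bar x\|^2$. The parallel axis identity gives $S_k=S'+\frac n{n+1}\|u\|^2$ and $S_{k+1}=S'+\frac n{n+1}\tau^2\|u\|^2$. ∎

Thus reflections with $\rho=1$ preserve $S$, although for $n\ge3$ they need not preserve the diameter.

Call a sequence of reflections *reduced* if no vertex is discarded immediately after it is created. Consecutive reflections in a run are reduced, because an accepted reflection point has $f_r<f_n$.

**Lemma 3.2. (Consecutive reflections.)** *Let $\rho=1$.*

1. *If $n\le2$, no bounded run is terminally reflecting.*
2. *If $n\ge3$, the points created by a reduced sequence of reflections of a nondegenerate simplex differ from each other and from the initial vertices.*

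*Proof.* The new vertex is $\frac2n\sum_{i\le n}x_i-x_{n+1}$. We use barycentric coordinates with respect to the first simplex of the sequence.

(1) Since $2/n$ is an integer, all coordinates are integers. A bounded set then contains only finitely many possible simplices, which contradicts (2.2).

(2) Let $p$ be a prime dividing the reduced denominator of $2/n$, and give coordinate vectors the $p$-adic maximum norm. The initial vertices have norm 1, and the first new point has norm $|2/n|_p>1$. Suppose that the newest vertex has strictly larger norm than all earlier ones. It is retained at the next step, so by the ultrametric inequality the next point has norm exactly $|2/n|_p$ times as large. The norms therefore increase strictly. ∎

### 3.2. Results for strictly quasiconvex functions

A function is *strictly quasiconvex* if
$$f((1-\lambda)x+\lambda y)<\max\{f(x),f(y)\}\qquad\text{for } x\ne y,\ 0<\lambda<1. \tag{3.2}$$
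Every strictly convex function on $\mathbb R^n$ is continuous and strictly quasiconvex. By repeated use of (3.2), the value at the mean of finitely many points is at most their largest value, with strict inequality unless the points coincide.

The first assertion of the next lemma is essentially [8, Lemma 3.5]. The last is a qualitative form of the descent estimate in [6].

**Lemma 3.3. (Moves from large simplices.)** *Let $f$ be continuous and strictly quasiconvex. Then no shrink occurs. Moreover, for each compact set $K$ and each $\varepsilon>0$ there is $\delta>0$ with the following property. If a simplex has its vertices in $K$ and $S\ge\varepsilon$, then $\|u\|\ge\delta$, and the iteration either is a reflection or decreases $F$ by at least $\delta$.*

*Proof.* We have $f(\bar x)\le f_n$. By (3.2), a contraction point therefore passes its test whenever it is tried, so there are no shrinks.

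Consider any sequence of ordered simplices with vertices in $K$ and $S\ge\varepsilon$. Pass to a subsequence along which the vertices converge and the kind of move is constant. Write $x_i$, $\bar x$, $u$ and $z(\tau)$ for the limits, and put $g(\tau)=f(z(\tau))$ and $\mu=g(-1)$. The points $x_i$ do not all coincide, and $f(x_i)\le\mu=f(x_{n+1})$ for all $i$.

If $u=0$, then $x_{n+1}$ is the mean of $x_1,\dots,x_n$, and these $n$ points do not all coincide. This gives $f(x_{n+1})<\mu$, which is false. Hence $u\ne0$, and $g$ is strictly quasiconvex. There are three moves other than a reflection.

- For an inside contraction, $g(0)\le\mu$, so $g(-\gamma)<\mu$.
- For an outside contraction, $g(\rho)\le\mu$, so $g(\rho\gamma)<\mu$.
- For an expansion, $g(\rho\chi)\le g(\rho)<\max\{\mu,g(\rho\chi)\}$, so $g(\rho\chi)<\mu$.

Thus $\|u\|$ has a positive limit along the subsequence. So does the decrease (2.2), unless the move is a reflection. Since the original sequence was arbitrary, a suitable $\delta$ exists. ∎

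## 4. Nelder–Mead in Dimension $n$ for Tame Functions

### 4.1. Special properties of tame functions

An expansion of the ordered field $\mathbb R$ is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [3]. Definitions may use real parameters.

**Definition 4.1. (Tameness.)** A function $f:\mathbb R^n\to\mathbb R$ is *tame* if its restriction to each closed ball is definable in some o-minimal expansion of the real field.

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [4]. Hence real-analytic functions on $\mathbb R^n$ and semialgebraic functions are tame. So is every function on $\mathbb R^n$ obtained from these by finitely many arithmetic operations, maxima, exponentials, logarithms and real powers. Examples include all quadratics, least squares with an $\ell^1$ penalty, and regularized logistic loss.

We use two known facts about an o-minimal expansion of the real field.

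**(A) Cell decomposition** [3, Chapter 3]. For each definable $D\subseteq\mathbb R^m$, there is a finite partition of $\mathbb R^m$ into locally closed sets, each contained in $D$ or disjoint from $D$.

**(B) The Marker–Steinhorn theorem** [9]. If a set is definable with parameters in an elementary extension, then its set of real points is definable in the original structure. (See [13] for another proof, and [2] for a proof that repairs a gap in the original treatment of the general theorem.)

Applying (B) to an ultrapower and using Łoś's theorem gives the form we need. Let $Z\subseteq\mathbb R^a\times\mathbb R^m$ be definable, let $h_1,h_2,\ldots\in\mathbb R^a$, and let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$. Then
$$\bigl\{p\in\mathbb R^m:\ \{l:(h_l,p)\in Z\}\in\mathcal U\bigr\}\quad\text{is definable.} \tag{4.1}$$

**Lemma 4.1. (No descent along a recurrent sequence.)** *Let $\Phi:\mathbb R^a\times\mathbb R^m\to\mathbb R$ be definable in an o-minimal expansion of the real field. Let $P_0,P_1,\dots$ be a sequence in $\mathbb R^m$, each term of which is the limit of a subsequence. Then no sequence $(h_l)$ has the following property: for each $i$ and each sufficiently large $j$ (depending on $i$),*
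$$\Phi(h_l,P_j)<\Phi(h_l,P_i)\quad\text{for all sufficiently large } l. \tag{4.2}$$

*Proof.* Suppose that $(h_l)$ has this property. By (4.1), the set
$$D=\bigl\{(p,q):\ \{l:\Phi(h_l,q)<\Phi(h_l,p)\}\in\mathcal U\bigr\}$$
is definable. For each $i$ and all large $j$, (4.2) gives $(P_i,P_j)\in D$ and $(P_j,P_i)\notin D$.

Let $C$ be the closure of $\{P_i: i\ge0\}$. Each pair $(P_i,P_{i'})$ is a limit of pairs $(P_i,P_j)$ with $j\to\infty$. It is also a limit of pairs $(P_j,P_{i'})$ with $j\to\infty$. So both $D$ and its complement meet $C\times C$ in dense subsets of $C\times C$.

Take the partition given by (A). Since it is finite, one of its pieces has a trace on $C\times C$ that is dense in some nonempty relatively open set. This trace is locally closed, hence open in its own closure, so it contains a nonempty relatively open subset of $C\times C$. That subset lies wholly inside or wholly outside $D$, a contradiction. ∎

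### 4.2. Convergence of simplex volumes to zero in density

**Theorem 4.1. (Large volumes are rare.)** *Let $f:\mathbb R^n\to\mathbb R$ be tame, and let $\rho\le1$. Given a closed ball $B$ and numbers $v,\eta>0$, there is an integer $L_0$ with the following property. If $L\ge L_0$ consecutive simplices of any run lie in $B$, then at most $\eta L$ of them have volume at least $v$.*

*Proof.* Suppose not. Then there are stretches of runs in $B$, of lengths $L_r\to\infty$, in which more than $\eta L_r$ simplices have volume at least $v$. We extract a recurrent sequence of moves and apply Lemma 4.1 to it.

*(i) A recurrent limit.* Let $\mathcal X$ be the compact set of square matrices, singular or not, with columns $(x,1)$, $x\in B$. Let $\theta$ be the shift on the compact metrizable space $\Omega=(\mathcal X\times\mathcal T)^{\mathbb N}$. Extend the pairs $(X_k,T_k)$ of the $r$th stretch arbitrarily to a point $\omega_r\in\Omega$. Let $\nu_r$ be the average of the point masses at $\theta^k\omega_r$, $0\le k<L_r$.

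After passing to a subsequence, $\nu_r$ converges weakly to a $\theta$-invariant probability measure $\nu$. The sequences whose first simplex has volume at least $v$ form a closed set, so this set has $\nu$-measure at least $\eta$. By the Poincaré recurrence theorem, it contains a point $\omega=(Y_j,T_j)_{j\ge0}$ of the support of $\nu$ such that
$$\theta^{m_s}\omega\to\omega\qquad\text{for some sequence } m_s\to\infty. \tag{4.3}$$
Put $P_0=I$ and $P_j=T_0\cdots T_{j-1}$.

*(ii) Realization by actual iterations.* Every neighborhood of $\omega$ has positive $\nu$-measure. For large $r$ it therefore contains at least a fixed positive fraction of the points $\theta^k\omega_r$, $0\le k<L_r$. Given $l$, it thus contains one with $k<L_r-l$.

Consequently, for every $l$ there are $l$ actual consecutive iterations with moves $T_0,\dots,T_{l-1}$ whose simplices
$$H_lP_0,\ H_lP_1,\ \dots,\ H_lP_l$$
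lie in $B$ and are within $1/l$ of $Y_0,\dots,Y_l$. Letting $l\to\infty$ gives $Y_j=Y_0P_j$. Since $Y_0$ is invertible, (4.3) shows that $P_{i+m_s}\to P_i$ for every $i$. It also shows that each move appearing in $(T_j)$ appears infinitely often.

*(iii) Descent.* Replace $f$ by zero outside $B$. This makes it definable and does not change the vertex values in (ii).

If no $T_j$ is a shrink, let $\Phi(H,P)$ be the sum of the vertex values of $HP$. By (2.2), inequality (4.2) holds whenever $j>i$.

If some $T_j$ is a shrink, then infinitely many are. Since $\rho\le1$, only an expansion can increase the volume. Without expansions we would have $\det P_j\to0$, contrary to $P_{m_s}\to I$. So an expansion appears, and hence infinitely many do. Let $\Phi(H,P)$ be the least vertex value of $HP$. Then (4.2) holds as soon as $T_i,\dots,T_{j-1}$ include an expansion.

Both cases contradict Lemma 4.1. ∎

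**Corollary 4.1.** *Let $\rho=1$. If $f$ is tame or $n\le2$, then no bounded run is terminally reflecting.*

*Proof.* By (2.3), such a run would eventually have constant positive volume. For tame $f$ this contradicts Theorem 4.1. For $n\le2$, use Lemma 3.2. ∎

## 5. Nelder–Mead in Dimension $n$ for Convex Functions

The two main theorems share the hypothesis
$$f\text{ is tame},\qquad\text{or}\qquad\rho\ne1,\qquad\text{or}\qquad n\le2. \tag{5.1}$$
It is used only to exclude terminally reflecting runs when $\rho=1$.

### 5.1. Convergence of vertex function values

**Theorem 5.1. (Common limit of the vertex values.)** *Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets, and assume (5.1). Then in every run the $n+1$ vertex values converge to the same limit.*

*Proof.* By convexity, a shrink replaces each vertex by a point of no larger value. So each ordered value is nonincreasing, the run lies in a compact convex level set, and each ordered value has a limit $f_i^*$. In particular, $F_k-F_{k+1}\to0$.

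Suppose that $f_1^*<f_{n+1}^*$. Then for some $s>0$ and all large $k$ we have $f_{n+1}-f_1\ge s$. Convexity gives
$$f_{n+1}-f(\bar x)\ge s/n. \tag{5.2}$$
Whenever a contraction point is tried, its value is at most $(1-\gamma)f(\bar x)+\gamma\min(f_r,f_{n+1})$. For large $k$ it is therefore accepted, and $F$ decreases by at least $(1-\gamma)s/n$. An expansion decreases $F$ by at least $s$. Hence the run is terminally reflecting.

For $\rho=1$ this contradicts Corollary 4.1. Suppose that $\rho\ne1$. Since $f$ is Lipschitz on the level set, (5.2) bounds $\|u\|$ away from zero. By Lemma 3.1, every late iteration changes $S_k$ in the same direction by at least a fixed amount. This is impossible, because $S_k$ is bounded and nonnegative. ∎

### 5.2. Convergence of simplex diameters to zero

**Theorem 5.2. (Collapse in every dimension.)** *Let $f:\mathbb R^n\to\mathbb R$ have bounded level sets and be strictly convex, or more generally continuous and strictly quasiconvex. Assume (5.1). Then every run satisfies*
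$$\lim_{k\to\infty}\operatorname{diam}(\Delta_k)=0 .$$

*Proof.* There are no shrinks, so the run lies in a compact level set $K$, and $F_k$ decreases to a limit. Fix $\varepsilon>0$ and take $\delta$ from Lemma 3.3. Choose $k_0$ so that $F_k-F_{k+1}<\delta$ for all $k\ge k_0$. For these $k$,
$$S_k\ge\varepsilon\quad\Longrightarrow\quad\text{iteration $k$ is a reflection with }\|u\|\ge\delta. \tag{5.3}$$

*Case 1: $\rho>1$.* Suppose that $S_k\ge\varepsilon$ for some $k\ge k_0$. By (5.3) and Lemma 3.1, $S$ then increases by at least a fixed positive amount at every later iteration. This contradicts boundedness. So $S_k<\varepsilon$ for all $k\ge k_0$.

*Case 2: $\rho\le1$.* We claim that $S_{k_1}<\varepsilon$ for some $k_1\ge k_0$. Otherwise every iteration from $k_0$ on is a reflection with $\|u\|\ge\delta$. For $\rho=1$ this contradicts Corollary 4.1. For $\rho<1$, Lemma 3.1 would make $S_k$ eventually negative. This proves the claim.

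Now let $k\ge k_1$. If $S_k<\varepsilon$, then $S_{k+1}<\chi^2\varepsilon$, because $|\tau_k|\le\chi$. If $S_k\ge\varepsilon$, then $S_{k+1}\le S_k$ by (5.3) and Lemma 3.1. By induction, $S_k<\chi^2\varepsilon$ for all $k\ge k_1$.

In both cases $\limsup S_k\le\chi^2\varepsilon$. Since $\varepsilon$ was arbitrary, (3.1) completes the proof. ∎

For $\rho=1$, the time needed to pass a diameter test is also bounded uniformly over initial simplices.

**Corollary 5.1. (Uniform termination.)** *Let $\rho=1$, and let $f$ be tame, continuous and strictly quasiconvex with bounded level sets. Given $\mu\in\mathbb R$ and $v,\varepsilon>0$, there is $N$ with the following property. Every run whose initial simplex has vertex values at most $\mu$ and volume at least $v$ satisfies $\operatorname{diam}(\Delta_k)<\varepsilon$ for some $k\le N$.*

*Proof.* Apply Lemma 3.3 to $K=\{f\le\mu\}$ with threshold $\varepsilon^2/2$. Until the diameter first falls below $\varepsilon$, at most $m=(n+1)(\mu-\min f)/\delta$ iterations are not reflections. During that time the volume is at least $v\gamma^m$. Theorem 4.1 with $\eta=\frac12$ now bounds the number of iterations. ∎

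### 5.3. Functions that are not tame

It remains to discuss $\rho=1$ and $n\ge3$ without tameness. First, collapse holds after almost every polynomial perturbation that leaves the function strictly convex with bounded level sets.

**Theorem 5.3. (Generic collapse.)** *Let $\rho=1$, $n\ge3$ and $d=n(n+1)+2$, and let $f:\mathbb R^n\to\mathbb R$ be convex. For Lebesgue-almost every polynomial $q$ of degree at most $d$, the following holds: if $f+q$ is strictly convex with bounded level sets, then the diameters tend to zero in every run on $f+q$.*

The condition on $f+q$ holds on a nonempty open cone, namely for all positive multiples of polynomials close to $\|x\|^2+\|x\|^d$.

*Proof.* By the proof of Theorem 5.2, it suffices to show that the polynomials $q$ admitting a bounded, terminally reflecting run form a null set.

In such a run the worst value decreases to a limit $c$. By (2.2), the values of the accepted points also tend to $c$. Choose a subsequence of iterations along which the next $d$ moves are the same elements of $\mathcal T$ and the simplices converge to a simplex $\Delta$. This limit is nondegenerate, because the volume is eventually constant. The $d$ moves create points $v_1(\Delta),\dots,v_d(\Delta)$ that depend linearly on the vertices, and
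$$q(v_j(\Delta))=c-f(v_j(\Delta)),\qquad j=1,\dots,d. \tag{5.4}$$

These points are distinct by Lemma 3.2. So (5.4) has rank $d$ as a linear system in the $M$ coefficients of $q$. Near any nondegenerate $\Delta$, it determines $d$ of the coefficients as locally Lipschitz functions of $\Delta$, $c$ and the other coefficients. The number of these variables is $n(n+1)+1+(M-d)=M-1$.

There are finitely many sequences of $d$ moves. The exceptional polynomials therefore lie in countably many Lipschitz images of subsets of $\mathbb R^{M-1}$, and form a null set in $\mathbb R^M$. ∎

Finally, we check that hypothesis (5.1) cannot simply be deleted. The example uses the fact, basic to the method of Spendley, Hext and Himsworth [12], that reflecting a vertex of a regular simplex produces its mirror image.

**Proposition 5.1. (Smoothness does not replace tameness.)** *Let $\rho=1$ and $n\ge3$. There are a strongly convex $C^\infty$ function and a run on it with constant diameter and $f_1^*<f_{n+1}^*$.*

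*Proof.* Let $\Delta$ be regular, with unit edges and vertices $p_1,\dots,p_{n-2},A,B,C$. Put the origin at the mean of the $p_i$. Then $A,B,C$ lie on a sphere $\Sigma$, centered at the origin and of radius $r>\|p_i\|$, in the three-dimensional space orthogonal to the $p_i$. We reflect only these three vertices, and each new vertex inherits the label of the one it replaces.

Reflecting $B$ and then $C$ applies a rotation $\alpha$ of $\Sigma$ about the axis through $A$. Reflecting $A$ and then $C$ applies a rotation $\beta$ about the axis through $B$. Both have infinite order by Lemma 3.2. Their positive powers are therefore dense in the groups $\{\alpha_s\}$ and $\{\beta_t\}$ of all rotations about these axes.

Consider the reduced sequence $(BC)^{m_1}(AC)^{m_2}(BC)^{m_3}\cdots$, with all $m_j\ge1$. After $j$ blocks the simplex is $g_j\Delta$, where $g_j$ is the product of the first $j$ factors of $\alpha^{m_1}\beta^{m_2}\alpha^{m_3}\cdots$. If the factors approach the identity fast enough, $g_j$ converges to a rotation $g$. Every accumulation point $w$ of the moving vertices then satisfies $\|w-gA\|=1$ or $\|w-gB\|=1$.

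Only countably many points $v\in\Sigma$ can arise as vertices. We arrange that each of them satisfies
$$\|v-gA\|\ne1\qquad\text{and}\qquad\|v-gB\|\ne1. \tag{5.5}$$
The points $\alpha_s\beta_tA$ fill a subset of $\Sigma$ with nonempty interior, so $\|v-g_j\alpha_s\beta_tA\|^2$ is a nonconstant analytic function of $(s,t)$. For even $j$, two further blocks, with factors as close to the identity as we wish, therefore give $\|v-g_{j+2}A\|\ne1$. For odd $j$, the same argument applies to $B$.

Treat the countably many conditions in turn, inserting one block when the parity is wrong. Each condition is open. Once it holds, keep all later factors so close to the identity that it also holds in the limit. This proves (5.5).

Let $v_k$ be the vertex discarded at step $k$. Every moving vertex is eventually discarded. The $v_k$ are distinct by Lemma 3.2, and by (5.5) none of them is an accumulation point of the others. Choose smooth compactly supported functions $b_k$ that equal 1 at $v_k$ and vanish at every other $v_j$ and at every $p_i$. If positive numbers $\varepsilon_k$ decrease strictly and fast enough, with $\varepsilon_0$ small, then
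$$f(x)=\|x\|^2+\sum_{k\ge0}\varepsilon_kb_k(x)$$
is $C^\infty$, and its Hessian lies between $I$ and $3I$.

We have $f(v_k)=r^2+\varepsilon_k>f(p_i)$. At step $k$ the worst vertex is thus $v_k$, the next-worst is $v_{k+1}$, and the reflection point is some $v_m$ with $m>k+1$. Hence $f_1<f_r<f_n$, and the algorithm follows the prescribed reflections. All diameters equal 1, and $f_1^*=\|p_1\|^2<r^2=f_{n+1}^*$. ∎

## 6. Conclusions and Open Questions

On a strictly convex function with bounded level sets, the Nelder–Mead simplices can fail to collapse in only one way: by reflecting forever, with $\rho=1$ and $n\ge3$. Tameness excludes this. In particular, in exact arithmetic, the usual tests on diameter and on vertex values are eventually passed for every strictly convex quadratic in every dimension.

Three questions are not settled here.

1. For tame strictly convex functions with bounded level sets, do the simplices converge to a single point? Theorem 5.2 allows ever smaller simplices to drift along a level surface.
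2. For a fixed strictly convex function with bounded level sets that is not tame, does collapse occur from almost every initial simplex? Theorem 5.3 perturbs the function instead.
3. How large are $L_0$ in Theorem 4.1 and $N$ in Corollary 5.1? Our proofs give no explicit bounds, even for quadratics.
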